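\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\Pc}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Smallest Transformer That Fits a Corpus:\\ General Lower Bounds and a Matching One-layer Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The training loss of a language model is bounded below by the empirical entropy of its corpus. Madden, Fox, and Thrampoulidis showed that reaching this bound takes $\Theta(n\zeta)$ parameters for the worst corpus with $n$ distinct contexts and a vocabulary of size $\zeta$. We determine the answer for each set of documents. Suppose there are $N$ distinct documents, and let $\kappa$ be the core number of the graph that joins each context to the tokens that follow it. The smallest decoder-only transformer that reaches the entropy lower bound on these documents, whatever their multiplicities, has $\Theta(N+\kappa\zeta)$ parameters, and the smallest possible embedding dimension is $\Theta(\kappa)$. The constants are absolute. The number of contexts does not appear, and the length of the documents appears only if a table of position vectors is counted. The lower bounds hold at every depth. They are attained with one layer, and also with two layers of attention alone. As in the earlier work, parameters are real numbers of unrestricted precision.
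\end{abstract}

\section{Introduction}

How large does a language model have to be in order to fit its training text? One would like to look at a corpus, compute something from it, and read off the size of the smallest transformer that fits it. In this paper we show that two integers suffice for this, up to a constant factor. Neither of them is the number of tokens in the corpus.

Since Shannon \cite{shannon}, predictors of text have been scored by cross-entropy. On a finite corpus the best possible score is the entropy of the empirical next-token distributions, which is called the entropy lower bound. Madden, Fox, and Thrampoulidis \cite{mft} asked when a transformer can reach it. They proved that a one-layer transformer with about $n\zeta$ parameters does so on every corpus with $n$ distinct contexts over a vocabulary of size $\zeta$, and that some such corpus requires this many.

Their hard corpus is dense: a constant fraction of its contexts can be followed by every token. Text is very different. Most contexts occur in a single document and have a single continuation. The worst-case answer therefore leaves two things unexplained. First, the models trained in \cite{mft} are smaller than it suggests. Their largest corpus has $n(\zeta-1)\approx1.8\times10^6$, whereas their largest model has fewer than $3.8\times10^5$ parameters. Second, a standard transformer computes its logits from a vector of dimension $d\ll\zeta$. Because of this softmax bottleneck \cite{yang2018}, it cannot fit arbitrary distributions on more than $d$ contexts, however deep it is. To say anything about such a model we have to use the structure of the corpus.

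\subsection{Results}

Let $D$ be a set of $N$ documents, none a prefix of another. We say that a model \emph{fits} $D$ if it reaches the entropy lower bound on every corpus whose set of distinct documents is $D$. Join each context of $D$ to the tokens that follow it, and let $\kappa$ be the largest minimum degree of a subgraph of this bipartite graph. Our main result, Theorem~\ref{thm:main}, is that for every $D$,
\begin{align}\label{eq:main}
\min\{\text{number of parameters of a transformer that fits }D\}=\Theta(N+\kappa\zeta).
\end{align}
Table~\ref{table} lists the bounds. Since $N+\kappa\zeta\le2n\zeta$, the worst-case order of \cite{mft} is a special case. For a particular $D$, the ratio of $n\zeta$ to $N+\kappa\zeta$ can be arbitrarily large.

\begin{table}[ht]
\caption{Size of a Transformer That Fits $N$ Documents with Core Number $\kappa$}\label{table}
\centering
\begin{tabular}{c|c|c}
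\hline
 & Parameters & Embedding dimension\\
\hline
Necessary, any depth & $(N+\kappa\zeta)/9$, Corollary~\ref{cor:lower} & $(\kappa-3)/4$, Theorem~\ref{thm:width}\\
\hline
Sufficient, one layer & $O(N+\kappa\zeta)$, Theorem~\ref{thm:upper} & $4\kappa+11$, Theorem~\ref{thm:upper}\\
\hline
\end{tabular}
\end{table}

Thus depth saves at most a constant factor on any set of documents. Nor does the result depend on an unusual choice of shape. A multi-layer transformer with the customary proportions, whose size is not dominated by its embeddings, fits $D$ if and only if, up to constants, it has $N$ parameters and embedding dimension $\kappa$ (Corollary~\ref{cor:shape}). The order in \eqref{eq:main} is also attained with no feedforward neural network (FNN) sub-layers at all (Theorem~\ref{thm:attn}). For corpora, these two statements answer the questions in \cite{mft} about multi-layer models and about models whose parameters lie mostly outside the FNN.

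We also draw two quantitative conclusions. One architecture with $\Theta(N+\zeta\sqrt N)$ parameters fits all sets of $N$ documents of all lengths, and this is optimal (Corollary~\ref{cor:capacity}). For documents whose tokens are drawn independently from a Zipf law of exponent $a>1$ on a large vocabulary, the embedding dimension required is $\Theta(N^{1/(1+a)})$ (Proposition~\ref{prop:zipf}).

These are results about representation with real parameters. The weights have to carry the text, so their precision grows with the length of the documents, and we make no claim about training. Also, lower bounds for every $D$ are possible only if multiplicities may vary. As observed in \cite{mft}, the corpus containing each sequence of a given length exactly once is fit by a constant model. Our lower bound on the embedding dimension needs only multiplicities one and two. The term $N$, like the worst-case bound of \cite{mft}, uses unbounded multiplicities.

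\subsection{Related Work}

\subsubsection{Memorization by transformers}
The closest work is \cite{mft}, from which we take the problem, the hypothesis on the activation function, and the use of o-minimality. Other memorization theorems \cite{kim,mahdavi,kajitsuka,dana} treat each input and its label as unrelated, and their bounds grow with the number of labels. Kajitsuka and Sato \cite{kajitsuka} attach arbitrary class labels to all positions of $N$ sequences of length $T$ using $\tilde O(\sqrt{NT})$ parameters and layers, and show that this is nearly optimal for hardmax attention. Their output is one integer per position and not a distribution, so their bound can be less than $N$. Our bound is independent of $T$ because the labels of a document are also its inputs. For the same reason it is consistent with bounds on the VC dimension of transformers \cite{ysl,dooley}, which hold the inputs fixed while the labels vary.

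\subsubsection{The softmax bottleneck}
Zhao et al.\ \cite{zhao} treat next-token prediction as classification with sparse soft labels, and reach the entropy lower bound with free context vectors of dimension $d\ge\zeta$. Basri and Jacobs \cite{basri} and Godey and Artzi \cite{godey} show that a narrow output layer can give the right probabilities to the most likely tokens. Zucchet et al.\ \cite{zucchet} show that dimension $2s$ is the threshold for representing all uniform distributions on $s$ tokens. These results are stated in terms of the number of continuations of a context, which can equal $\zeta$ when $\kappa=1$. They also leave aside the cost of computing the context vectors.

For general graphs, Chanpuriya et al.\ \cite{chanpuriya} realize the sign pattern of the adjacency matrix in rank quadratic in the arboricity. Completing a partial matrix one vertex at a time, in rank governed by its core, is a known method in matrix completion \cite{bbs}. Our Lemma~\ref{lma:branch} follows that method. It also controls the entries off the graph, and it keeps the total size of the context vectors linear in $N$.

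\subsubsection{Miscellaneous results}
The construction borrows several classical ideas. Representing a sequence by a real number is the idea of arithmetic coding \cite{rissanen} and of analog neural computation \cite{siegelmann}. That one real number can answer an unbounded sequence of adaptive queries is familiar from the online learning of thresholds \cite{littlestone}. We use Shepard's inverse-distance weights \cite{shepard}, the polynomials behind cyclic polytopes \cite{gale,afr}, and the polynomial evaluation scheme of Paterson and Stockmeyer \cite{ps}. Finite differences of neurons appear in \cite{leshno,bubeck}, and the simulation of a neuron by an attention head appears in \cite{huben}.

\subsection{Organization}
Section~\ref{sec:prelims} collects notation and quoted facts. Section~\ref{sec:docs} defines the core number and the notion of fitting. Section~\ref{sec:lower} proves the lower bounds for general models. Section~\ref{sec:model} specifies the transformer, and Section~\ref{sec:upper} proves the matching upper bound. Section~\ref{sec:zipf} treats Zipfian text, Section~\ref{sec:attn} treats attention-only models, and Section~\ref{sec:conclusion} concludes.

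\section{Preliminaries}\label{sec:prelims}

The vocabulary is $[\zeta]=\{1,\ldots,\zeta\}$ with $\zeta\ge2$. We write $|\alpha|$ for the length of a sequence, $(\alpha,\gamma)$ for a concatenation, $(~)$ for the empty sequence, and $\phi$ for the softmax function. Implied constants are absolute except in Section~\ref{sec:zipf}.

``Definable'' refers to a fixed o-minimal expansion of the real field with exponentiation. By \cite{wilkie} there is such a structure in which tanh, arctan, ReLU, SiLU, and GELU are all definable. The image of $\R^k$ under a definable map has dimension at most $k$, and taking the closure of a definable set does not change its dimension \cite[Ch.~4, \S1]{dries}.

The degree of a complex affine variety is the sum of the degrees of its irreducible components. We use the B\'ezout inequality $\deg(\V\cap\V')\le\deg\V\cdot\deg\V'$ \cite[Thm.~1]{heintz}. We also use Lorden's inequality \cite{lorden}: if the partial sums of independent copies of a positive random variable $X$ are stopped on first exceeding a level $b\ge0$, the expected overshoot is at most $\mathbb EX^2/\mathbb EX$.

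Finally, we need two elementary lemmas.

\begin{lemma}\label{lma:touch}
Let $Y\subset\R$ be finite, let $f:Y\to\R$, and let $I\subset Y$ have at most $s$ elements. Some polynomial of degree at most $2s$ equals $f$ on $I$ and is at most $f$ on $Y$.
\end{lemma}
\begin{proof}
Interpolate $f$ on $I$ and subtract a large multiple of $\prod_{y'\in I}(y-y')^2$.
\end{proof}

\begin{lemma}\label{lma:diff}
Let $g$ be real analytic at zero with $g^{(l)}(0)\ne0$ for all $l\ge0$. For integers $0\le j<q$ there are coefficients $a_{ji}(\delta)$ such that
\begin{align*}
\lim_{\delta\downarrow0}\sum_{i=1}^q a_{ji}(\delta)\,g(i\delta y)=y^j\quad\text{for all }y\in\R.
\end{align*}
\end{lemma}
\begin{proof}
Since Vandermonde matrices are invertible, there are $a_1,\ldots,a_q$ such that $\sum_i a_ii^l$ is one for $l=j$ and zero for the other $l\in\{0,\ldots,q-1\}$. Then $\sum_ia_ig(i\delta y)=g^{(j)}(0)(\delta y)^j/j!+O(\delta^q)$. Divide by $g^{(j)}(0)\delta^j/j!$.
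\end{proof}

\section{Document Sets}\label{sec:docs}

A \emph{document set} is a finite nonempty set $D$ of nonempty sequences over $[\zeta]$, none of which is a prefix of another. The last condition holds if documents have equal length or are closed by an end-of-text token. Let $N=|D|$ and let $T$ be the greatest length of a document. The \emph{contexts} of $D$ are the proper prefixes of its documents, including $(~)$. We denote the set of contexts by $\C$ and its size by $n$. For $\alpha\in\C$, let
\begin{align*}
S(\alpha)=\{\gamma\in[\zeta]\mid\text{some document begins with }(\alpha,\gamma)\}.
\end{align*}
Call $\alpha$ \emph{deterministic} if $|S(\alpha)|=1$ and \emph{branching} otherwise. Let $\B$ be the set of branching contexts. The set $\C\cup D$ is a rooted tree with $N$ leaves, so
\begin{align}\label{eq:tree}
\sum_{\alpha\in\C}(|S(\alpha)|-1)=N-1,\qquad|\B|\le N-1.
\end{align}

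\begin{definition}
The \textbf{continuation graph} of $D$ is the bipartite graph between $\C$ and $[\zeta]$ in which $\alpha$ is adjacent to the tokens in $S(\alpha)$. The \textbf{core number} $\kappa$ of $D$ is the largest minimum degree of a nonempty subgraph.
\end{definition}

The core number is also called the degeneracy. It is computed by repeatedly deleting a vertex of least degree. Reversing the deletions orders the vertices of any subgraph so that each has at most $\kappa$ earlier neighbors. A subgraph of minimum degree $\kappa$ contains at least $\kappa$ tokens and at least $\kappa$ contexts. Hence $1\le\kappa\le\min\{n,\zeta\}$, and \eqref{eq:tree} gives
\begin{align}\label{eq:kappa}
\kappa^2-\kappa+1\le N,\qquad\text{so that}\qquad\kappa^2\le2N.
\end{align}

\begin{example}\label{ex}
If $D=[q]^2$ with $q\le\zeta$, then $N=q^2$ and $\kappa=q$. If $D$ consists of $\zeta$ documents of length $T\ge2$ with distinct first tokens, then only $(~)$ is branching, so $\kappa=1$. In the second case $N+\kappa\zeta=2\zeta$, whereas $n\zeta$ is of order $\zeta^2T$.
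\end{example}

A \emph{corpus on $D$} contains one or more copies of each document of $D$ and nothing else. Let $c(\alpha)$ be the number of copies that begin with $\alpha$. The empirical next-token distributions are $\hat p(\gamma\mid\alpha)=c(\alpha,\gamma)/c(\alpha)$. A \emph{model} with $k$ parameters is a family of maps $h_\theta$, $\theta\in\R^k$, from contexts to positive probability vectors in $\R^\zeta$. Its cross-entropy loss on the corpus exceeds the entropy lower bound by
\begin{align}\label{eq:gap}
\sum_{\alpha\in\C}c(\alpha)\,\mathrm{KL}\big(\hat p(\cdot\mid\alpha)\,\|\,h_\theta(\alpha)\big).
\end{align}

\begin{definition}
A model \textbf{reaches the entropy lower bound} on a corpus if the infimum of \eqref{eq:gap} over $\theta$ is zero. It \textbf{fits} $D$ if it reaches the entropy lower bound on every corpus on $D$.
\end{definition}

The empirical capacity of \cite{mft} asks for this on all corpora with at most $n$ contexts at once. We ask for it one document set at a time.

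Let $\Pc(D)$ be the set of families $p=(p(\cdot\mid\alpha))_{\alpha\in\C}$ in which $p(\cdot\mid\alpha)$ is a probability vector with support exactly $S(\alpha)$. By \eqref{eq:tree}, it is a product of open simplices of total dimension $N-1$.

\begin{lemma}\label{lma:closure}
Let $F(\theta)=(h_\theta(\alpha))_{\alpha\in\C}$. The model reaches the entropy lower bound on a corpus if and only if $\hat p\in\overline{F(\R^k)}$. It fits $D$ if and only if $\Pc(D)\subset\overline{F(\R^k)}$.
\end{lemma}
\begin{proof}
For a fixed probability vector $p$, $\mathrm{KL}(p\,\|\,p')\to0$ if and only if $p'\to p$. This gives the first claim. If $p\in\Pc(D)$ is rational, give each document $\beta$ a multiplicity proportional to $\prod_tp(\beta_t\mid\beta_1,\ldots,\beta_{t-1})$. Then $\hat p=p$. So the empirical distributions of corpora on $D$ form a dense subset of $\Pc(D)$, which gives the second claim.
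\end{proof}

\section{General Lower Bounds}\label{sec:lower}

There are two obstacles to fitting $D$. The first is a shortage of parameters. The argument adapts the one in \cite{mft} to a face of the product of simplices.

\begin{lemma}\label{lma:dim}
Suppose $\theta\mapsto h_\theta(\alpha)$ is definable for each $\alpha$. If the model fits $D$, then $k\ge N-1$.
\end{lemma}
\begin{proof}
The set $\overline{F(\R^k)}$ has dimension at most $k$. By Lemma~\ref{lma:closure}, it contains $\Pc(D)$.
\end{proof}

The second obstacle is the output layer. A model has \emph{embedding dimension} $d\ge1$ if $h_\theta(\alpha)=\phi(Ey_\theta(\alpha))$, where $y_\theta(\alpha)\in\R^d$ is arbitrary and the entries of $E\in\R^{\zeta\times d}$ are among the parameters. We show that a mild random change of multiplicities defeats every such model when $d$ is small compared with $\kappa$.

\begin{theorem}\label{thm:width}
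Let $\kappa>4d+3$. Take any corpus on $D$ and, independently for each document, add one further copy with probability $1/2$. With probability at least $1-2^{-\kappa(\kappa-4d-3)}$, no model of embedding dimension $d$ reaches the entropy lower bound on the resulting corpus. In particular, a model that fits $D$ has $d\ge(\kappa-3)/4$.
\end{theorem}
\begin{proof}
Fix a subgraph of minimum degree $\kappa$, with $a$ contexts and $b$ tokens. Put $v=\max\{a,b\}\ge\kappa$. The subgraph has at least $\kappa v$ edges. For every $\alpha\in\C$ choose a \emph{default} token in $S(\alpha)$. List the edges $(\alpha,\gamma)$ of the subgraph for which $\gamma$ is not the default of $\alpha$ as $e_1,\ldots,e_q$, regarded as sequences and ordered by nonincreasing length. Then $q\ge(\kappa-1)v$.

First, we describe the random vector $\xi=(\log c(e_i))_{i\in[q]}$. Let $\beta^i$ be the document reached from $e_i$ by appending default tokens. If $i<j$, then $\beta^j$ does not begin with $e_i$. This is clear if $|e_i|=|e_j|$. If $|e_i|>|e_j|$, it holds because the last token of $e_i$ is not a default. In particular the $\beta^i$ are distinct. Condition on the coin flips of all other documents. Then $\xi_i$ depends only on the flips of $\beta^1,\ldots,\beta^i$, and it changes when the flip of $\beta^i$ alone is changed. So $\xi$ is uniform on a set $\Xi$ of $2^q$ points. Among points of $\Xi$ with the same first $i-1$ coordinates, the $i$th coordinate takes two values.

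Second, suppose a model of embedding dimension $d$ reaches the entropy lower bound. Write $E_\gamma$ for row $\gamma$ of $E$. Along some sequence of parameters,
\begin{align*}
\langle E_\gamma,y_\theta(\alpha)\rangle+\rho_\alpha\to\log c(\alpha,\gamma)\quad\text{for all }\gamma\in S(\alpha),
\end{align*}
where $\rho_\alpha$ is $\log c(\alpha)$ minus the logarithm of the softmax denominator. Treat the $E_\gamma$, $y_\theta(\alpha)$, and $\rho_\alpha$ of the subgraph as free variables. There are $K=d(a+b)+a\le(2d+1)v$ of them. Thus $\xi$ lies in the Zariski closure $\V$ of the image of a fixed quadratic map $\mathbb C^K\to\mathbb C^q$. This variety is irreducible of some dimension $l\le K$. Its intersection with $l$ generic affine hyperplanes consists of $\deg\V$ points, all in the image. The preimage of this intersection is cut out by $l$ polynomials of degree at most two, so it has at most $2^l$ irreducible components. Each component maps to a single point. Hence $\deg\V\le2^l$.

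Third, an irreducible variety $\mathcal W$ of dimension $l$ contains at most $2^l\deg\mathcal W$ points of $\Xi$. This is clear for $l=0$. For $l>0$, let $i$ be the first coordinate that is not constant on $\mathcal W$. Then $\mathcal W\cap\Xi$ lies in two hyperplanes of the form $\xi_i=\text{constant}$. Each meets $\mathcal W$ in components of dimension $l-1$ and total degree at most $\deg\mathcal W$, so the claim follows by induction.

The conditional probability that $\xi\in\V$ is therefore at most $2^{2K-q}\le2^{-(\kappa-4d-3)v}$, and $v\ge\kappa$.
\end{proof}

\begin{corollary}\label{cor:lower}
A definable model of embedding dimension $d$ that fits $D$ has $d\ge\kappa/7$ and $k\ge(N+\kappa\zeta)/9$.
\end{corollary}
\begin{proof}
We have $\kappa\le4d+3\le7d$ and $\zeta d\le k$, so $\kappa\zeta\le7k$. Also $N\le k+1\le2k$.
\end{proof}

\section{Transformer Model}\label{sec:model}

A decoder-only transformer has an embedding dimension $d$ and $L$ layers. Each layer has $H$ heads of dimension $d_0$ and $m$ neurons with activation function $\psi$. Its parameters are as follows.
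\begin{itemize}
\item Token vectors $z_0,z_1,\ldots,z_\zeta\in\R^d$, where $0$ is a start-of-text token, and a position vector $u\in\R^d$.
\item For each layer and head, $W_{Q,i},W_{K,i},W_{V,i}\in\R^{d_0\times d}$ and $W_{O,i}\in\R^{d\times d_0}$.
\item For each layer, $W_1\in\R^{m\times d}$, $b\in\R^m$, and $W_2\in\R^{d\times m}$.
\item An output matrix $E\in\R^{\zeta\times d}$.
\end{itemize}
On a context $\alpha$, put $\alpha_0=0$ and $X_t=z_{\alpha_t}+tu$ for $0\le t\le|\alpha|$. Each layer applies a self-attention sub-layer and then an FNN sub-layer at all positions:
\begin{align*}
X_t&\leftarrow X_t+\sum_{i=1}^HW_{O,i}\frac{\sum_{s=0}^t\exp(\langle W_{Q,i}X_t,W_{K,i}X_s\rangle)\,W_{V,i}X_s}{\sum_{s=0}^t\exp(\langle W_{Q,i}X_t,W_{K,i}X_s\rangle)},\\
X_t&\leftarrow X_t+W_2\,\psi(W_1X_t+b).
\end{align*}
The output is $h_\theta(\alpha)=\phi(EX_{|\alpha|})$. We count every matrix entry, whether or not it is zero, so
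\begin{align}\label{eq:count}
k=(2\zeta+2)d+L(4Hd_0d+2md+m).
\end{align}
One can replace $tu$ by a learned table $u_0,\ldots,u_{T-1}$, as in \cite{mft}. This enlarges the model and adds $(T-1)d$ to $k$. If $\psi$ is definable, then Section~\ref{sec:lower} applies to both versions. It would also apply if layer normalization were included.

Call $\psi$ \emph{admissible} if it is real analytic on some open interval and is not a polynomial on that interval. Examples are tanh, arctan, SiLU, and GELU. Each derivative of an admissible function has countably many zeros in the interval, so the interval contains a point $\eta$ with $\psi^{(l)}(\eta)\ne0$ for all $l\ge0$.

\section{The Smallest Transformer}\label{sec:upper}

Fix $D$. For a small $\eps>0$, to be chosen in Lemma~\ref{lma:det}, define
\begin{align*}
x(\alpha)=\sum_{s=1}^{|\alpha|}\alpha_s\eps^s\qquad\text{and}\qquad\tau(\alpha)=\eps^{|\alpha|+1}.
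\end{align*}
If $\alpha$ is a proper prefix of a document $\beta$, then $(x(\beta)-x(\alpha))/\tau(\alpha)$ is close to the next token of $\beta$. So a model that stores $x(\beta)$ never has to extract its digits one at a time. The context supplies the earlier digits, and one subtraction removes them.

It remains to select the right document, to produce probabilities where documents branch, and to do both within the budget. The budget is tight: since $d$ is at least of order $\kappa$, one neuron per document would already cost $\kappa N$ parameters. The proof has three parts.
\begin{enumerate}
\item The logits are written as linear combinations of $O(\kappa)$ polynomials in $x$ and $\tau$, with $O(N)$ coefficients in total.
\item Self-attention computes the first $r$ powers of $x$ with $O(r)$ heads.
\item Given these powers, each pair of neurons stores $r$ coefficients.
\end{enumerate}

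\subsection{Polynomial Logits}

We begin with the deterministic contexts. There may be arbitrarily many, but two polynomials of degree $O(N)$ handle all of them.

\begin{lemma}\label{lma:det}
For all sufficiently small $\eps>0$, $x$ is injective on $\C\cup D$, and there are polynomials $A$ and $B$ of degree less than $4N$ such that
\begin{align*}
\Lambda_0(\alpha,\gamma)=2\gamma A(x(\alpha))-\gamma^2\tau(\alpha)B(x(\alpha))
\end{align*}
has the following properties. If $\alpha$ is branching, then $\Lambda_0(\alpha,\cdot)=0$. If $S(\alpha)=\{\gamma^*\}$, then $\gamma^*$ is the unique maximizer of $\Lambda_0(\alpha,\cdot)$ on $[\zeta]$.
\end{lemma}
\begin{proof}
Tokens are nonzero, so distinct sequences give distinct polynomials in $\eps$. Hence $x$ is injective on the finite set $\C\cup D$ for small $\eps$. Define
\begin{gather*}
w_\beta(y)=\prod_{\omega\in(D\cup\B)\setminus\{\beta\}}(y-x(\omega))^2\qquad(\beta\in D),\\
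A(y)=\sum_{\beta\in D}(x(\beta)-y)\,w_\beta(y),\qquad B(y)=\sum_{\beta\in D}w_\beta(y).
\end{gather*}
By \eqref{eq:tree}, both have degree at most $4N-3$. Both vanish at $x(\alpha)$ for $\alpha\in\B$.

Now let $S(\alpha)=\{\gamma^*\}$ and put $\rho_\beta=(x(\beta)-x(\alpha))/\tau(\alpha)$. By injectivity, $\rho_\beta\ne0$ and $B(x(\alpha))>0$. Moreover $w_\beta(x(\alpha))$ is $\rho_\beta^{-2}$ times a positive factor that does not depend on $\beta$. Therefore
\begin{align*}
\mu:=\frac{A(x(\alpha))}{\tau(\alpha)B(x(\alpha))}=\frac{\sum_\beta\rho_\beta^{-1}}{\sum_\beta\rho_\beta^{-2}}.
\end{align*}
Let $\eps\to0$. If $\beta$ begins with $\alpha$, then $\rho_\beta\to\gamma^*$, and there is at least one such $\beta$. Any other $\beta$ differs from $\alpha$ at some position at most $\min\{|\alpha|,|\beta|\}$, since no document is a prefix of another. For such $\beta$ we get $|\rho_\beta|\to\infty$. So $\mu\to\gamma^*$. Take $\eps$ small enough that $|\mu-\gamma^*|<1/2$ for every deterministic context. The conclusion follows from
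\begin{align*}
\Lambda_0(\alpha,\gamma)=\tau(\alpha)B(x(\alpha))\big(\mu^2-(\gamma-\mu)^2\big).\tag*{\qedhere}
\end{align*}
\end{proof}

Fix such an $\eps$ from now on. For the branching contexts, we divide the constraints between the contexts and the tokens. This is what allows a context to have far more than $\kappa$ continuations. Let $\B_j=\{\alpha\in\B\mid2|S(\alpha)|\ge j\}$.

\begin{lemma}\label{lma:branch}
Let $M:\B\times[\zeta]\to\R$. There are polynomials $Q_\gamma$, $\gamma\in[\zeta]$, of degree at most $2\kappa$, and polynomials $P_j$, $0\le j\le2\kappa$, of degree less than $|\B_j|$ (zero if $\B_j$ is empty), such that
\begin{align*}
\Lambda_1(\alpha,\gamma)=Q_\gamma(x(\alpha))+\sum_{j=0}^{2\kappa}\gamma^jP_j(x(\alpha))
\end{align*}
satisfies $\Lambda_1(\alpha,\gamma)\le M(\alpha,\gamma)$ on $\B\times[\zeta]$, with equality whenever $\gamma\in S(\alpha)$.
\end{lemma}
\begin{proof}
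We will choose, for each $\alpha\in\B$, a polynomial $R_\alpha$ of degree at most $2\min\{\kappa,|S(\alpha)|\}$. We then let $P_j$ be the interpolating polynomial whose value at $x(\alpha)$, for each $\alpha\in\B_j$, is the coefficient of degree $j$ in $R_\alpha$. With this definition,
\begin{align}\label{eq:split}
\Lambda_1(\alpha,\gamma)=Q_\gamma(x(\alpha))+R_\alpha(\gamma)+\sum_{2|S(\alpha)|<j\le2\kappa}\gamma^jP_j(x(\alpha))\qquad(\alpha\in\B).
\end{align}

Call $\alpha\in\B$ heavy if $|S(\alpha)|\ge\kappa$. For heavy contexts the last sum is empty. Order the heavy contexts and all the tokens together so that each has at most $\kappa$ earlier neighbors in the continuation graph, and go through them in this order. At a context $\alpha$, the polynomials $Q_\gamma$ of earlier tokens are fixed. By Lemma~\ref{lma:touch} there is $R_\alpha$ of degree at most $2\kappa$ with
\begin{align*}
R_\alpha(\gamma)\le M(\alpha,\gamma)-Q_\gamma(x(\alpha))
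\end{align*}
for all earlier tokens $\gamma$, and with equality for the earlier neighbors. At a token $\gamma$, the same lemma, applied at the distinct points $x(\alpha)$, gives $Q_\gamma$ of degree at most $2\kappa$ with
\begin{align*}
Q_\gamma(x(\alpha))\le M(\alpha,\gamma)-R_\alpha(\gamma)
\end{align*}
for all earlier contexts $\alpha$, again with equality for the earlier neighbors. Each pair of a heavy context and a token is settled when the later of the two is reached.

Now treat the remaining branching contexts in order of nonincreasing $|S(\alpha)|$. When we reach $\alpha$, every context in $\B_j$ with $j>2|S(\alpha)|$ has already been treated. So every term of \eqref{eq:split} except $R_\alpha$ is fixed. Lemma~\ref{lma:touch}, with $Y=[\zeta]$ and $I=S(\alpha)$, gives $R_\alpha$ of degree at most $2|S(\alpha)|$ that meets all the constraints at $\alpha$.
\end{proof}

A \emph{feature of length $\ell$} is a function on $\C$ of the form $P(x)$ or $\tau P(x)$, where $P$ is a polynomial of degree less than $\ell$.

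\begin{theorem}\label{thm:logits}
Every $p\in\Pc(D)$ is a limit of families $(\phi(Ef(\alpha)))_{\alpha\in\C}$, where $E\in\R^{\zeta\times(4\kappa+3)}$ and the $4\kappa+3$ coordinates of $f$ are features of total length at most $18N$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lma:branch} with $M(\alpha,\gamma)=\log p(\gamma\mid\alpha)$ for $\gamma\in S(\alpha)$ and $M(\alpha,\gamma)=-\lambda$ otherwise. Take the logits $\Lambda_1+\lambda'\Lambda_0$. On branching contexts they do not depend on $\lambda'$, and their softmax tends to $p$ as $\lambda\to\infty$. On deterministic contexts, for fixed $\lambda$, their softmax tends to $p$ as $\lambda'\to\infty$.

The term $P_0$ does not depend on $\gamma$ and may be dropped. The remaining logits are linear combinations, with coefficients that depend only on $\gamma$, of the coordinates of
\begin{align*}
f=\big(1,x,\ldots,x^{2\kappa},\;P_1(x),\ldots,P_{2\kappa}(x),\;A(x),\;\tau B(x)\big).
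\end{align*}
The monomials have total length $(2\kappa+1)(\kappa+1)\le6(\kappa^2-\kappa+1)\le6N$, by \eqref{eq:kappa}. The $P_j$ have total length
\begin{align*}
\sum_{j=1}^{2\kappa}|\B_j|\le\sum_{\alpha\in\B}2|S(\alpha)|\le4\sum_{\alpha\in\B}(|S(\alpha)|-1)\le4N.
\end{align*}
The last two features have length $4N$ each.
\end{proof}

\subsection{Powers from Self-attention}

Attention is causal and $\C$ is closed under taking prefixes. So the state of the transformer after any sub-layer is described by one function $\C\to\R^d$, which gives the vector at the last position. Call such a function \emph{attainable} if it is a pointwise limit of states produced by actual parameters. Attainable states form a closed set. If further sub-layers, with fixed parameters, are continuous at an attainable state, then they map it to an attainable state. We may therefore take limits one stage at a time.

For $r\in\N$, define
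\begin{align*}
\Phi_r=(1,x,\ldots,x^r,\;\tau,\tau x,\ldots,\tau x^r):\C\to\R^{2r+2}.
\end{align*}

\begin{lemma}\label{lma:powers}
With embeddings that occupy four coordinates and $2r+2$ heads of dimension one, the first self-attention sub-layer can attain $\Phi_r$ in $2r+2$ further coordinates, while leaving all others unchanged.
\end{lemma}
\begin{proof}
In the first four coordinates, set
\begin{align*}
z_0=(1,1,0,0),\qquad z_\gamma=(1,0,\log\gamma,1/\gamma),\qquad u=(0,0,\log\eps,0).
\end{align*}
Write $X[i]$ for coordinate $i$ of a state vector. For $\nu>0$, consider a head with query $X[1]$ and key $(X[1]-X[2])\log\nu+X[3]$. The exponential of its score is $1$ at position $0$ and $\nu\alpha_s\eps^s$ at position $s\ge1$. So the softmax denominator is $1+\nu x(\alpha)$. With value $X[2]$, the head outputs $1/(1+\nu x(\alpha))$. With value $\eps X[2]-(1-\eps)X[4]/\nu$, it outputs
\begin{align*}
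\frac{\eps-(1-\eps)\sum_{s=1}^{|\alpha|}\eps^s}{1+\nu x(\alpha)}=\frac{\tau(\alpha)}{1+\nu x(\alpha)}.
\end{align*}
Use both heads for each $\nu\in\{\delta,2\delta,\ldots,(r+1)\delta\}$. By Lemma~\ref{lma:diff} with $g(y)=1/(1+y)$ and $q=r+1$, each coordinate of $\Phi_r$ is a limit of linear combinations of their outputs. The matrices $W_{O,i}$ form these combinations.
\end{proof}

\subsection{Evaluation by the FNN}

\begin{lemma}\label{lma:steps}
Let $g$ be as in Lemma~\ref{lma:diff} and let $q=\lceil\ell/r\rceil$. Every feature of length $\ell$ is the limit, as $\delta\downarrow0$, of sums
\begin{align}\label{eq:terms}
\sum_{i=1}^qg(i\delta x^r)\,v_{i,\delta},
\end{align}
where each $v_{i,\delta}$ is a linear combination of the coordinates of $\Phi_r$.
\end{lemma}
\begin{proof}
Group the coefficients of the feature into blocks of $r$. This writes it as $\sum_{j=0}^{q-1}(x^r)^j\,\tilde v_j$, where each $\tilde v_j$ is a linear combination of the coordinates of $\Phi_r$. Apply Lemma~\ref{lma:diff} with $y=x^r$, and put $v_{i,\delta}=\sum_ja_{ji}(\delta)\tilde v_j$.
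\end{proof}

\begin{theorem}\label{thm:upper}
Let $\psi$ be admissible and let $r\in\N$. A transformer fits $D$ if
\begin{align*}
H\ge2r+2,\qquad d\ge4\kappa+2r+9,\qquad Lm\ge\frac{36N}r+8\kappa+6.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lma:closure}, it is enough to attain the vector $f$ of Theorem~\ref{thm:logits} in $4\kappa+3$ coordinates. The output matrix is set to zero on all other coordinates. Use Lemma~\ref{lma:powers} in the first layer, and turn off all other heads by setting $W_{O,i}=0$. At least $4\kappa+3$ coordinates are then still zero, and we reserve them for $f$.

Apply Lemma~\ref{lma:steps} to each coordinate of $f$, with $g(y)=\psi'(\eta+y)$ and $\eta$ as in Section~\ref{sec:model}. The sums \eqref{eq:terms} have at most $18N/r+4\kappa+3$ terms altogether. For fixed small $\delta$, each term is a limit of a combination of two neurons that read only $\Phi_r$:
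\begin{align}\label{eq:pair}
\psi'(\eta+i\delta x^r)\,v=\lim_{\delta'\to0}\frac{\psi(\eta+i\delta x^r+\delta'v)-\psi(\eta+i\delta x^r)}{\delta'}.
\end{align}
These neurons write only to the reserved coordinates, which no neuron reads. So they may be distributed among the layers in any way. For small $\delta$ and then small $\delta'$, all their arguments on the finite set $\C$ lie in the interval where $\psi$ is analytic. Hence these sub-layers are continuous at the state given by Lemma~\ref{lma:powers}. Letting $\delta'\to0$ and then $\delta\to0$ shows that $f$ is attainable.
\end{proof}

We can now compare the two sides.

\begin{theorem}\label{thm:main}
Let $\psi$ be admissible and definable, and let $D$ be any document set. Among the transformers that fit $D$, the least number of parameters is $\Theta(N+\kappa\zeta)$, and the least embedding dimension lies between $(\kappa-3)/4$ and $4\kappa+11$. A single one-layer transformer attains both orders. With a learned position table, the least number of parameters is $\Theta(N+\kappa(\zeta+T))$.
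\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:width} and Corollary~\ref{cor:lower}. Theorem~\ref{thm:upper} with $r=1$ gives $d=4\kappa+11$. With $r=\kappa$, it allows
\begin{align*}
L=d_0=1,\qquad H=2\kappa+2,\qquad d=6\kappa+9,\qquad m=\lceil36N/\kappa\rceil+8\kappa+6.
\end{align*}
Then \eqref{eq:count} gives $k=O(\kappa\zeta+\kappa^2+N)$, and $\kappa^2\le2N$. A position table has $Td$ entries. This is $O(\kappa T)$ in the construction and at least $\kappa T/7$ in any transformer that fits $D$.
\end{proof}

The next corollary gives the capacity of transformers when it is measured in documents.

\begin{corollary}\label{cor:capacity}
Let $\psi$ be admissible and definable. The least number of parameters of a transformer that fits every set of at most $N$ documents is $\Theta(N+\zeta\sqrt N)$.
\end{corollary}
\begin{proof}
The conditions of Theorem~\ref{thm:upper} are monotone in $N$ and $\kappa$. By \eqref{eq:kappa}, we may use $\lfloor\sqrt{2N}\rfloor$ for both $\kappa$ and $r$, which gives the upper bound. Any set of $N$ documents needs $\Omega(N)$ parameters, and this is the lower bound if $\zeta\le\sqrt N$. Otherwise apply Corollary~\ref{cor:lower} to $[\lfloor\sqrt N\rfloor]^2$ as well.
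\end{proof}

In practice the shape of a transformer is not tailored to its corpus. Usually $Hd_0=d$ and $m=4d$. The same two numbers decide whether such a model fits $D$.

\begin{corollary}\label{cor:shape}
Let $\psi$ be admissible and definable. Suppose $L\ge2$, $H\ge4$, and $Hd_0\le d\le m$. If $d\ge24\kappa$ and $Lmd\ge2100N$, then the transformer fits $D$. Conversely, if it fits $D$ and $Lm\ge\zeta$, then $d\ge\kappa/7$ and $Lmd\ge(N-1)/10$.
\end{corollary}
\begin{proof}
Let $r=\lfloor d/8\rfloor\ge d/12$. Four heads attain $\Phi_1$. By Lemma~\ref{lma:diff}, the coordinates of $\Phi_r$ are limits of linear combinations of $\psi'(\eta+i\delta x)$ and $\tau\psi'(\eta+i\delta x)$, for $i\in[r+1]$. As in \eqref{eq:pair}, the first FNN sub-layer therefore attains $\Phi_r$ with $4r+4\le m$ neurons. Continue as in Theorem~\ref{thm:upper} with the other layers. This takes $4\kappa+2r+13\le d$ coordinates. The number of further neurons is at most
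\begin{align*}
\frac{432N}d+14\kappa\le\frac5{24}Lm+\frac7{12}m\le(L-1)m.
\end{align*}
For the converse, \eqref{eq:count} gives $k\le3\zeta d+7Lmd\le10Lmd$. Apply Lemma~\ref{lma:dim} and Corollary~\ref{cor:lower}.
\end{proof}

\begin{remark}
With one layer, the proof of Theorem~\ref{thm:upper} makes no use of the skip connections. So it also applies to the model of \cite{mft}, in which $EW_2$ is a single matrix, once a start token is prepended to each context. The $n$ neurons used there can be replaced by $O(N)$ neurons with four heads and $d=4$, or by $O(\sqrt N)$ neurons with $O(\sqrt N)$ heads and $d=O(\sqrt N)$.
\end{remark}

\section{Zipfian Text}\label{sec:zipf}

To see how the core number behaves on sampled text, we compute it for the simplest stationary source with Zipfian token frequencies. Fix $a>1$ and let $\pi_\gamma$ be proportional to $\gamma^{-a}$ on $[\zeta]$. In this section constants may depend on $a$.

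\begin{proposition}\label{prop:zipf}
Let $q=N^{1/(1+a)}$. Draw $N$ documents of length $T$, with all tokens independent and distributed as $\pi$. Suppose $\zeta\ge q$ and $T\ge C\log N$ for a large enough constant $C$. For each $\delta>0$ there is $c>0$ such that, for large $N$, with probability at least $1-\delta$ the documents are distinct and $cq\le\kappa\le q/c$.
\end{proposition}
\begin{proof}
Write $\pi(\alpha)=\prod_s\pi_{\alpha_s}$ and $\lambda=1/(1+2^{-a})$. Every token has probability at most $\lambda<1$, so the documents are distinct except with probability at most $N^2\lambda^T$. For $y>0$, no sequence with $\lambda y<\pi(\alpha)\le y$ is a proper prefix of another, so there are at most $1/(\lambda y)$ of them. Summing over a geometric sequence of such ranges gives
\begin{align}\label{eq:shell}
\sum_\alpha\min\{1,(\pi(\alpha)/y)^2\}=O(1/y).
\end{align}

For the upper bound, fix an integer $s\ge2$. Call $\alpha$ rich if at least $s$ documents continue it with a token greater than $s$. The number of such documents is binomial with mean $\mu\le N\pi(\alpha)s^{1-a}/(a-1)$. So $\alpha$ is rich with probability at most $\min\{1,(e\mu/s)^s\}$. This is at most its term in \eqref{eq:shell} with $y=(a-1)s^a/(eN)$. If $\kappa\ge2s$, there are at least $2s$ rich contexts. By Markov's inequality, this has probability $O(N/s^{1+a})$. Take $s$ to be a large multiple of $q$.

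For the lower bound, draw tokens until the sequence first has $\pi(\alpha)<1/q$. The increments $-\log\pi_\gamma$ are bounded away from zero, and their second moment is bounded uniformly in $\zeta$. So we stop after fewer than $T$ steps. By Lorden's and Markov's inequalities, with probability at least $1/2$ we stop with $\pi(\alpha)\ge c_1/q$, for a constant $c_1>0$. Hence there are $\lceil q/2\rceil$ sequences of length less than $T$, none a prefix of another, with $\pi(\alpha)\ge c_1/q$. Pair them with the tokens $1,\ldots,\lceil q/2\rceil$. Each pair has $\pi(\alpha,\gamma)=\Omega(q^{-1-a})=\Omega(1/N)$, so it is an edge of the continuation graph with probability $\Omega(1)$. A document begins with at most one of the pairs, so these events are pairwise negatively correlated. By Chebyshev's inequality, $\Omega(q^2)$ of them occur with probability tending to one. They form a subgraph on $O(q)$ vertices, and any subgraph has at most $\kappa$ edges per vertex. So $\kappa=\Omega(q)$.
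\end{proof}

By Theorem~\ref{thm:main}, the smallest transformer that fits such a document set has $\Theta(N+\zeta N^{1/(1+a)})$ parameters, and the least embedding dimension is $\Theta(N^{1/(1+a)})$. In contrast, when $\zeta\ge N^{1/a}$ the empty context alone has $\Omega(N^{1/a})$ continuations in expectation. A bound in terms of the largest support is then too large by a power of $N$.

\section{Attention-only Transformers}\label{sec:attn}

The FNN was used only to compute the terms of \eqref{eq:terms}. An attention head can compute such a term at the same cost.

\begin{theorem}\label{thm:attn}
Every document set is fit by a transformer with $L=2$, $m=0$, $d_0=2$, $d=O(\kappa)$, and $O(N+\kappa\zeta)$ parameters.
\end{theorem}
\begin{proof}
Let $r=\kappa$. Use Lemma~\ref{lma:powers} in the first layer, with a fifth embedding coordinate that holds the position. As before, it is enough to attain the vector $f$ of Theorem~\ref{thm:logits} in reserved coordinates. The logistic function $\sigma$ is admissible, so Lemma~\ref{lma:steps} applies with $g(y)=\sigma(\eta+y)$ for a suitable $\eta$. Each term of \eqref{eq:terms} then has the form $\sigma(w)v$, where $w$ and $v$ are linear functions of the state. Write $w_t$ and $v_t$ for their values at position $t$, and $\iota_t=X_t[2]$ for the indicator of $t=0$. Note that $v_0$ does not depend on the context.

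In the second layer, take a head with query $(1,\lambda t-w_t)$, key $(\lambda s,\iota_s)$, and value $v_s-v_0\iota_s$. For $t\ge1$, the score is $\lambda t-w_t$ at $s=0$ and $\lambda s$ at $1\le s\le t$. As $\lambda\to\infty$, the attention weights tend to $\sigma(w_t)$ at $s=t$ and $1-\sigma(w_t)$ at $s=0$. The value at $s=0$ is zero. So the output tends to $\sigma(w_t)v_t$ for $t\ge1$, and it is zero for $t=0$.

With one head for each term, we attain $f$ on all nonempty contexts. For the empty context, put $f((~))$ in the reserved coordinates of $z_0$, which no head reads. This uses $d=6\kappa+10$ and $H=\lceil18N/\kappa\rceil+4\kappa+3$. The count follows from \eqref{eq:count} and \eqref{eq:kappa}.
\end{proof}

This model has no neurons. So if the depth and $m\ge0$ may be chosen freely, \eqref{eq:main} holds for every definable activation function, including ReLU.

\section{Conclusion}\label{sec:conclusion}

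For every set of documents, we found the size of the smallest decoder-only transformer that fits it, up to an absolute constant. Such a model needs a constant number of parameters per document and an embedding dimension proportional to the core number of the continuation graph. One layer with these resources suffices, and no number of layers can do with substantially less.

Three questions remain. The first is how the answer changes when each weight has a fixed number of bits, in which case the length of the documents must enter. The second is what replaces the core number when a fixed excess loss per token is allowed. The third is whether gradient-based training can reach the entropy lower bound at an embedding dimension of order $\kappa$.

\end{document}
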